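\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\bdd}[1]{\textup{RS-BDD}$(#1)$}
\newcommand{\mss}[1]{\textup{MSS}$(#1)$}

\title{NP-Hardness of Reed-Solomon Decoding over Large Fields,\\ via Regular Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How far below the covering radius does {\em Bounded Distance Decoding} of Reed-Solomon codes remain hard? For codes of length $N$ and dimension $K=N/2-d+1$ over fields of size $2^{\poly(N)}$, with the evaluation points given in the input, Gandikota, Ghazi and Grigorescu proved that decoding $N-K-d$ errors is NP-hard for $1\le d\le c\log N/\log\log N$, and hard under quasipolynomial-time reductions for $1\le d\le c\log N$. Wan and Zhang recently reached $d=\lfloor N^{\alpha}\rfloor$ for rational $0<\alpha<1/2$, over fields of subexponential size, using the Weil bound.

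We give a short, elementary proof of the theorem of Gandikota, Ghazi and Grigorescu. We reduce Exact Cover by 3-Sets to {\em Moments Subset Sum} by replacing each set with three regular $d$-gons, that is, translated cosets of the $d$-th roots of unity. Completeness and soundness both follow from the binomial theorem.

The same proof gives NP-hardness under deterministic polynomial-time reductions for $1\le d\le N^{1-\varepsilon}$, for any fixed $\varepsilon>0$, over extension fields of size $2^{\poly(N)}$. Over prime fields of size $2^{\poly(N)}$ we obtain this range under zero-error randomized reductions.
\end{abstract}

\section{Introduction}

Decoding a Reed-Solomon code \cite{RS60} means fitting a low-degree polynomial to data of which a large part may be wrong. When the amount of error is close to the covering radius this task is NP-hard, but the known proofs become long as soon as the distance to the covering radius grows with the block length. This paper gives a short one.

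Let $\F$ be a finite field and let ${\cal D}=\{\alpha_1,\dots,\alpha_N\}$ be a set of $N$ elements of $\F$. The Reed-Solomon code of length $N$ and dimension $K$ on ${\cal D}$ is
\[
RS_{{\cal D},K}=\{(g(\alpha_1),\dots,g(\alpha_N)) : g\in\F[x],\ \deg g<K\}.
\]
The algorithms of Sudan \cite{Sud97} and Guruswami and Sudan \cite{GS99} brought efficient decoding up to $N-\sqrt{NK}$ errors. By interpolation, every word is within Hamming distance $N-K$, the covering radius, of some codeword. Following \cite{GGG18}, we measure a decoding radius by its distance $d$ from $N-K$.

\begin{itemize}
\item[] {\bf Problem} {\em Bounded Distance Decoding with parameter $d$} (\bdd{d})
\item[] {\bf Input} An explicitly represented finite field $\F$, a set ${\cal D}\subseteq\F$ of size $N$, a word $y\in\F^N$, and an integer $K<N$
\item[] {\bf Goal} Decide whether $y$ is within distance $N-K-d$ of $RS_{{\cal D},K}$
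\end{itemize}

In the language of Polynomial Reconstruction, we are asking whether some polynomial of degree less than $K$ passes through at least $K+d$ of the points $(\alpha_i,y_i)$.

Guruswami and Vardy \cite{GV05} proved NP-hardness for $d=1$ and asked about smaller radii. Gandikota, Ghazi and Grigorescu settled $d=2,3$ in \cite{GGG15}, and then obtained the first result for growing $d$ \cite[Theorem 1.1]{GGG18}. Their theorem concerns dimension $K=N/2-d+1$ and has two parts, in which $c>0$ is an absolute constant. For $1\le d\le c\log N/\log\log N$, the problem is NP-hard over fields of size $2^{\poly(N)}$. For $1\le d\le c\log N$, it has no $N^{O(\log N)}$-time algorithm over fields of size $2^{N^{O(\log N)}}$, unless NP has quasipolynomial-time algorithms. More recently, Wan and Zhang \cite{WZ26} proved NP-hardness over extension fields for $d=\lfloor N^\alpha\rfloor$, for each fixed rational $0<\alpha<1/2$.

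\subsection{Contributions}

Our main contribution is a simple proof of the theorem of \cite{GGG18}. The proof does not need $d$ to be logarithmic, so we state the result in the range that it naturally gives. Throughout, $d=d(N)$ is an integer computable in time $\poly(N)$, and bounds on it need only hold for large $N$.

\begin{theorem}\label{thm:main}
Fix $\varepsilon>0$ and let $1\le d\le N^{1-\varepsilon}$. Then \bdd{d}, for codes of length $N$ and dimension $K=N/2-d+1$ over fields of size $2^{\poly(N)}$, is NP-hard under deterministic polynomial-time many-one reductions. That is, given $N$ points with distinct first coordinates over such a field, it is NP-hard to tell whether $K+d$ of them lie on a polynomial of degree less than $K$.

In particular, an $N^{O(\log N)}$-time algorithm for this problem would give quasipolynomial-time algorithms for all of NP.
\end{theorem}

The case $\varepsilon=1/2$ already contains both parts of \cite[Theorem 1.1]{GGG18}, for every constant $c$. Like \cite{GGG15,GGG18,WZ26}, we pass through the following problem.

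\begin{itemize}
\item[] {\bf Problem} {\em Moments Subset Sum with parameter $d$} (\mss{d})
\item[] {\bf Input} An explicitly represented finite field $\F$, a set $A\subseteq\F$ of size $N$, an integer $k\le N$, and targets $m_1,\dots,m_d\in\F$
\item[] {\bf Goal} Decide whether some $k$-element set $S\subseteq A$ has $\sum_{s\in S}s^\ell=m_\ell$ for $\ell=1,\dots,d$
\end{itemize}

\begin{theorem}\label{thm:mss}
Fix $\varepsilon>0$, let $1\le d\le N^{1-\varepsilon}$, and let $k=k(N)\in[N/4,3N/4]$ be an integer computable in time $\poly(N)$. Then \mss{d}, with $N$ elements and subset size $k$, over fields of size $2^{\poly(N)}$ and characteristic larger than $N$, is NP-hard under deterministic polynomial-time many-one reductions. This remains true if $N$ is required to be even.
\end{theorem}

The fields built in these two theorems are extension fields. A short supplement, which the proofs of the two theorems do not use, moves the same instances to prime fields.

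\begin{theorem}\label{thm:prime}
With the parameters of Theorems~\ref{thm:main} and~\ref{thm:mss}, both \bdd{d} and \mss{d} are NP-hard over prime fields of size $2^{\poly(N)}$, under zero-error randomized reductions that run in expected polynomial time. The reductions are deterministic if they are supplied with a prime $p>2^{N^6}$ of $\poly(N)$ bits with $p\equiv1\pmod{3d}$, and an element of order $3d$ in $\F_p^*$.
\end{theorem}

The prime-field reduction of \cite{GGG18} must also be supplied with an exponentially large prime, although there any sufficiently large prime will do.

\subsection{Proof Overview}

A reduction to \mss{d} has two things to arrange. All intended solutions must have the same $d$ moments, so that the targets can be computed without knowing a solution. In addition, no unintended subset may hit these targets.

Both \cite{GGG18} and \cite{WZ26} store a Subset Sum instance in the first moment, and add auxiliary elements to repair the other moments. In \cite{GGG18} these elements are recursively built rational solutions, of size about $2^d$, to inhomogeneous Prouhet-Tarry-Escott (PTE) systems, and one has to control their magnitudes and denominators. In \cite{WZ26} they come from a pool that is shown to suffice by the Weil bound and a ``simultaneous power condenser'', and they are hidden from the first moment by a quotient map. We store the instance in the {\em last} moment. The lower moments are then correct by symmetry, and nothing needs repair.

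\paragraph{Regular polygons}
Consider the $d$ points $c+zr$, where $z$ ranges over the $d$-th roots of some $\lambda\ne0$. Over the complex numbers they form a regular $d$-gon with center $c$, and we keep this language over other fields. Their first $d-1$ moments are those of $d$ copies of $c$, and their $d$-th moment is $dc^d+d\lambda r^d$. Thus two concentric $d$-gons solve the PTE system of degree $d-1$ with only $d$ points on each side.

\paragraph{Three polygons per set}
Given an instance of Exact Cover by 3-Sets, we assign a center $c_e$ to each element $e$ and a radius $r_i$ to each set $C_i$. Around each of the three elements of $C_i$ we place a polygon of radius $r_i$, and we let $\lambda$ run through the three cube roots of unity. The three terms $d\lambda r_i^d$ cancel. Hence the polygons of any exact cover have the same $d$ moments as $d$ copies of every center, and these moments are our targets.

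\paragraph{Soundness from one equation}
Treat the centers and radii as indeterminates, and expand the $d$-th moment of an arbitrary solution. The mixed terms $c_e^{d-j}r_i^j$ force each polygon to be taken entirely or not at all. The terms $r_i^d$ force the three polygons of a set to be taken together. The terms $c_e^d$ force each element to be covered once. Only polynomially many monomials occur, so we can replace the indeterminates by powers of a single variable, and then reduce modulo an irreducible polynomial of larger degree.

\subsection{Related Work}

The closest works are \cite{GGG18} and \cite{WZ26}. From \cite{GGG15,GGG18} we take the problem \mss{d}, its link with decoding, and the idea of using PTE solutions as gadgets. Our range of $d$ is larger than that of \cite{WZ26}, but their fields have size $2^{o(N)}$ and ours are larger, so our theorems do not subsume theirs. Their method is specific to extension fields.

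Several other ingredients are borrowed. Guruswami and Vardy \cite{GV05} already reduce from 3-dimensional matching, encoding its elements by linearly independent elements of an extension field. Lemma~\ref{lem:rs} is known; we use it in the form found in Cheng and Murray \cite{CM07} for $d=1$ (see also Li and Wan \cite{LW08}). Packing many variables into one is Kronecker's substitution, and the norm argument of Section~\ref{sec:prime} is standard. The vanishing of power sums of roots of unity is classical. Subgroups are also a familiar source of lower bounds on list sizes for Reed-Solomon codes; see \cite{BKR10} for additive subgroups and \cite{KKH26} for multiplicative ones.

For full-length codes, Cheng and Wan \cite{CW07} reduce the discrete logarithm problem to decoding. On the algorithmic side, recent work \cite{BCPZZ26,Jer26}, explained in \cite{HKS26}, decodes constant-rate codes for $d=\Omega(N)$ in time $|\F|^{O(1)}$ when the characteristic exceeds $K$.

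\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. We first prove the known reduction from moments to decoding.

\begin{lemma}[cf.\ \cite{CM07,LW08,GGG15}]\label{lem:rs}
Suppose that $\F$ has characteristic larger than $d$. An instance $\langle A,k,m_1,\dots,m_d\rangle$ of \mss{d} with $k>d$ can be turned in polynomial time into an equivalent instance of \bdd{d} with ${\cal D}=A$ and $K=k-d$.
\end{lemma}

\begin{proof}
For a $k$-element set $S\subseteq\F$, write $g_S(x)=\prod_{s\in S}(x-s)=x^k+b_1x^{k-1}+\dots+b_k$ and $M_\ell=\sum_{s\in S}s^\ell$. Newton's identities state that
\[
M_\ell+b_1M_{\ell-1}+\dots+b_{\ell-1}M_1+\ell\, b_\ell=0\qquad(\ell\in[d]).
\]
Since $1,\dots,d$ are invertible, these equations let us compute either of $(M_1,\dots,M_d)$ and $(b_1,\dots,b_d)$ from the other. Let $(\beta_1,\dots,\beta_d)$ correspond in this way to $(m_1,\dots,m_d)$, and put $f(x)=x^k+\beta_1x^{k-1}+\dots+\beta_dx^{k-d}$. Then $S$ has the target moments if and only if $\deg(f-g_S)<K$.

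Take $y=(f(a))_{a\in A}$. If $S$ is a solution, then $f-g_S$ has degree less than $K$ and agrees with $y$ at the $K+d$ points of $S$. Conversely, suppose that $\deg g<K$ and that $g$ agrees with $y$ on a $k$-element set $S\subseteq A$. Then $f-g$ is monic of degree $k$ and vanishes on $S$. So $f-g=g_S$, and $S$ is a solution.
\end{proof}

An instance of {\em Exact Cover by 3-Sets} consists of $3$-element sets $C_1,\dots,C_n$ with union $[u]$, where $n\ge1$. Note that $u\le3n$. An {\em exact cover} is a set $I\subseteq[n]$ such that the sets $C_i$ with $i\in I$ partition $[u]$. Deciding whether an exact cover exists is NP-complete \cite[Problem SP2]{GJ79}.

\section{Reduction from Exact Cover to \texorpdfstring{\mss{d}}{MSS(d)}}\label{sec:reduction}

Fix an instance of Exact Cover by 3-Sets, and list the elements of each set as $C_i=\{e(i,0),e(i,1),e(i,2)\}$. Let $d,k,N$ be any positive integers with
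\begin{equation}\label{eq:params}
3dn\le k\le N-3dn.
\end{equation}
Let $\F_0$ be a field, of characteristic $0$ or larger than $N$, that contains an element $\rho$ of multiplicative order $3d$. Put
\[
\theta=\rho^d,\qquad \Omega_t=\{\rho^{t+3h}:0\le h<d\}\quad(t=0,1,2).
\]
We first build the instance in the polynomial ring $\F_0[X]$.

\paragraph{The polygons}
Let $v=u+N-3dn$, so that $u\le v\le N$. The centers and radii are
\[
c_e=X^{eN^2}\quad(e\in[v]),\qquad r_i=X^{1+iN}\quad(i\in[n]),
\]
and the three polygons of the set $C_i$ are
\[
P_{i,t}=\{c_{e(i,t)}+z\,r_i: z\in\Omega_t\}\qquad(t=0,1,2).
\]

\paragraph{The instance}
The set $A$ consists of the points of all $3n$ polygons, together with the $N-3dn$ {\em padding points} $c_{u+1},\dots,c_v$. The padding serves only to reach the prescribed values of $N$ and $k$. Let $W$ consist of the first $k-du$ padding points; by (\ref{eq:params}) we have $0\le k-du\le N-3dn$. The targets are
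\[
m_\ell=d\sum_{e\in[u]}c_e^\ell+\sum_{w\in W}w^\ell\qquad(\ell\in[d]).
\]

We use three properties of the construction, each of which is checked in a few lines in Section~\ref{sec:props}.

\begin{description}
\item[Property (1):] A set $T\subseteq\Omega_t$ satisfies $\sum_{z\in T}z^j=0$ for all $0<j<d$ if and only if $T=\emptyset$ or $T=\Omega_t$.
\item[Property (2):] Every $z\in\Omega_t$ has $z^d=\theta^t$. A subset of $\{1,\theta,\theta^2\}$ sums to zero if and only if it is empty or contains all three elements.
\item[Property (3):] The monomials $c_e^d$, $r_i^d$ and $c_e^{d-j}r_i^j$, for $e\in[v]$, $i\in[n]$ and $0<j<d$, are pairwise distinct and have degree less than $N^4$. Moreover, $|A|=N$.
\end{description}

The theorems follow from the next two lemmas. The first is textbook algebra, and its proof is also in Section~\ref{sec:props}.

\begin{lemma}\label{lem:field}
Given $d$ and $N\ge3d$, one can construct in deterministic time $\poly(N)$ a prime $p$ with $N^4<p\le2N^4$, a field $\F_0$ of degree less than $3d$ over $\F_p$, and an element $\rho\in\F_0$ of order $3d$. The polynomial $X^p-X-1$ is irreducible over $\F_0$.
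\end{lemma}

\begin{lemma}[Main]\label{lem:main}
The following hold in $\F_0[X]$.
\begin{enumerate}
\item[(a)] If an exact cover exists, then some $k$-element set $S\subseteq A$ has $\sum_{s\in S}s^\ell=m_\ell$ for all $\ell\in[d]$.
\item[(b)] If some set $S\subseteq A$ has $\sum_{s\in S}s^d=m_d$, then an exact cover exists.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:mss} and~\ref{thm:main}]
Choose a sufficiently large even $N=\poly(n)$ with $N^\varepsilon\ge12n$. Then $3dn\le N/4$, so (\ref{eq:params}) holds for every $k\in[N/4,3N/4]$. Take $p$, $\F_0$ and $\rho$ from Lemma~\ref{lem:field}, and output the image of $\langle A,k,m_1,\dots,m_d\rangle$ in the field
\[
\F=\F_0[X]/(X^p-X-1).
\]
This takes time $\poly(N)$, and $|\F|\le p^{3dp}=2^{\poly(N)}$.

The map $\F_0[X]\to\F$ is a ring homomorphism, and it is injective on polynomials of degree less than $N^4$. By Property~(3), these include the elements of $A$, the target $m_d$, and all sums $\sum_{s\in S}s^d$ with $S\subseteq A$. So the image of $A$ has $N$ elements, and both parts of Lemma~\ref{lem:main} remain true in $\F$. This proves Theorem~\ref{thm:mss}.

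For Theorem~\ref{thm:main}, take $k=N/2+1$ and apply Lemma~\ref{lem:rs}. The resulting code has length $N$ and dimension $N/2-d+1$. Since $N=\poly(n)$, an $N^{O(\log N)}$-time algorithm for \bdd{d} would solve Exact Cover in time $n^{O(\log n)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
{\em Completeness.} By the binomial theorem and Properties (1) and (2),
\[
\sum_{s\in P_{i,t}}s^\ell=\sum_{j=0}^{\ell}\binom{\ell}{j}c_{e(i,t)}^{\ell-j}\,r_i^j\sum_{z\in\Omega_t}z^j=
\begin{cases}
d\,c_{e(i,t)}^\ell&\text{if }\ell<d,\\[2pt]
d\,c_{e(i,t)}^d+d\,\theta^tr_i^d&\text{if }\ell=d.
\end{cases}
\]
Since $1+\theta+\theta^2=0$, the set $P_i=P_{i,0}\cup P_{i,1}\cup P_{i,2}$ has $\ell$-th moment $d\sum_{e\in C_i}c_e^\ell$ for every $\ell\in[d]$. If $I$ is an exact cover, then $S=W\cup\bigcup_{i\in I}P_i$ therefore has moments $m_1,\dots,m_d$. Its size is $(k-du)+3d|I|=k$.

\medskip\noindent
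{\em Soundness.} Let $T_{i,t}=\{z\in\Omega_t:c_{e(i,t)}+zr_i\in S\}$. The hypothesis reads
\[
\sum_{i,t}\ \sum_{j=0}^d\binom dj\Big(\sum_{z\in T_{i,t}}z^j\Big)c_{e(i,t)}^{d-j}\,r_i^j
\ +\sum_{e>u:\ c_e\in S}c_e^d
\ =\ d\sum_{e\in[u]}c_e^d+\sum_{w\in W}w^d .
\]
Property~(3) allows us to compare coefficients. By the assumption on the characteristic, $d$ and all the $\binom dj$ are nonzero in $\F_0$.

\begin{enumerate}
\item For $0<j<d$, the monomial $c_{e(i,t)}^{d-j}r_i^j$ occurs in one term on the left and in none on the right. Hence $\sum_{z\in T_{i,t}}z^j=0$. By Property~(1), each $T_{i,t}$ is $\emptyset$ or $\Omega_t$.
\item The coefficient of $r_i^d$ now gives $d\sum_{t:\,T_{i,t}=\Omega_t}\theta^t=0$. By Property~(2), $S$ either contains $P_i$ or is disjoint from it. Let $I=\{i:P_i\subseteq S\}$.
\item For $e\in[u]$, the coefficient of $c_e^d$ gives $d\cdot|\{i\in I:e\in C_i\}|=d$ in $\F_0$. Both sides are integers between $0$ and $N$, so they are equal as integers.
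\end{enumerate}
Thus each $e\in[u]$ lies in exactly one set $C_i$ with $i\in I$.
\end{proof}

\section{Verifying Properties (1)--(3) and Constructing the Field}\label{sec:props}

\begin{proof}[Proof of Property (1)]
The empty set clearly qualifies. For $0<j<d$, the sum $\sum_{z\in\Omega_t}z^j$ is a geometric series of $d$ terms whose ratio $\rho^{3j}\ne1$ is a $d$-th root of unity, so it vanishes. If $0<|T|<d$, then the square Vandermonde matrix $(z^j)_{1\le j\le|T|,\,z\in T}$ is invertible, because the elements of $T$ are distinct and nonzero. So its row sums $\sum_{z\in T}z^j$ are not all zero.
\end{proof}

\begin{proof}[Proof of Property (2)]
We have $(\rho^{t+3h})^d=\theta^t$. Since $\theta$ has order $3$, we have $1+\theta+\theta^2=0$. Each of these three terms is nonzero, and the sum of any two is the negative of the third.
\end{proof}

\begin{proof}[Proof of Property (3)]
For $0\le j\le d$, the degree of $c_e^{d-j}r_i^j$ is
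\[
j+ij\cdot N+e(d-j)\cdot N^2 .
\]
Here $j\le ij\le nd<N$ and $e(d-j)\le Nd<N^2$. So the degree is less than $N^4$, and it determines the three numbers $j$, $ij$ and $e(d-j)$. It therefore determines $i$ when $j>0$, and $e$ when $j<d$.

The degree of every center is divisible by $N$, and that of no radius is. Hence a point $c_{e(i,t)}+zr_i$ determines the pair $(i,z)$ and is not a padding point. As the sets $\Omega_t$ are disjoint and have $d$ elements each, $|A|=3dn+(v-u)=N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
The prime $p$ exists by Bertrand's postulate, and we find it by trial division. Berlekamp's algorithm \cite{Ber67} factors a polynomial over $\F_p$ deterministically, in time polynomial in $p$ and the degree. Use it to find an irreducible factor $H$ of the cyclotomic polynomial $\Phi_{3d}$. Let $\F_0=\F_p[Y]/(H)$, and let $\rho$ be the class of $Y$. Then $\deg H<3d$, and $\rho$ has order exactly $3d$ because $p\nmid3d$.

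Over a finite field of characteristic $p$, the polynomial $X^p-X-a$ is irreducible if and only if the trace of $a$ down to $\F_p$ is nonzero \cite[Corollary 3.79]{LN97}. In $\F_0$ the trace of $1$ is $\deg H$, which lies strictly between $0$ and $p$.
\end{proof}

The proofs of Theorems~\ref{thm:main} and~\ref{thm:mss} are now complete.

\section{Reduction from Exact Cover to \texorpdfstring{\mss{d}}{MSS(d)} over Prime Fields}\label{sec:prime}

To reach a prime field, we run the same construction in characteristic zero and substitute a large integer for $X$.

\begin{proof}[Proof of Theorem~\ref{thm:prime}]
Choose $N$ and $k$ as before. Let $\rho$ be a complex root of unity of order $3d$, and let $\F_0=\Q(\rho)$. The instance of Section~\ref{sec:reduction} then lies in $\Z[\rho][X]$. Suppose that we have a prime $p>2^{N^6}$ and an element $\bar\rho\in\F_p^*$ of order $3d$, and put $B=4^N$. Since $\bar\rho$ is a root of $\Phi_{3d}$, there is a ring homomorphism
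\[
\psi:\Z[\rho][X]\to\F_p,\qquad\rho\mapsto\bar\rho,\quad X\mapsto B .
\]
We output the image of the instance under $\psi$. By Lemmas~\ref{lem:main} and~\ref{lem:rs}, the reductions are correct provided that $\psi(R)\ne0$ for every nonzero polynomial $R$ of the form $s-s'$ with $s,s'\in A$, or of the form $\sum_{s\in S}s^d-m_d$ with $S\subseteq A$.

Such an $R$ is a sum of at most $N2^d+k<B$ terms $\pm\rho^aX^b$, each with $b<N^4$. So for every automorphism $\sigma$ of $\Q(\rho)$, the absolute values of the coefficients of $\sigma R$ add up to less than $B$, and $|\sigma(R(B))|<B^{N^4}$. The leading coefficient of $R$ is a nonzero algebraic integer, so some $\sigma$ sends it to a number of absolute value at least $1$. For this $\sigma$, and with $D=\deg R$,
\[
|\sigma(R(B))|>B^D-B\cdot B^{D-1}=0 .
\]
Hence $R(B)\neq 0$, and its norm $\nu=\prod_\sigma\sigma(R(B))$ is a nonzero integer. Since $3d\le N/2$, we have $|\nu|<B^{3dN^4}\le2^{N^6}<p$, and so $\psi(\nu)\ne0$. All the factors of $\nu$ lie in $\Z[\rho]$, and one of them is $R(B)$. Therefore $\psi(R)=\psi(R(B))\ne0$.

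It remains to find $p$ and $\bar\rho$. By the Siegel-Walfisz theorem \cite[Chapter 22]{Dav00}, the interval $(x,2x]$ contains $(1+o(1))\,x/(\varphi(q)\ln x)$ primes congruent to $1$ modulo $q$, uniformly for $q\le\log_2x$. Taking $x=2^{N^6}$ and $q=3d$, a random integer in this interval is a suitable prime with probability $\Omega(N^{-7})$. Primality can be tested in deterministic polynomial time \cite{AKS04}. For a uniformly random $a\in\F_p^*$, the element $a^{(p-1)/(3d)}$ is uniform in the cyclic subgroup of order $3d$. It has order $3d$ with probability at least $1/(3d)$, and we can check this by listing its powers. Repeating each experiment until it succeeds takes expected polynomial time and never gives a wrong output.
\end{proof}

\section{Conclusion}

The reduction of \cite{GGG18} is limited by the size of explicit PTE solutions over the integers. When the reduction may choose its field, regular polygons provide solutions of linear size, and they are rigid enough to give soundness as well. This avoids the question, raised in \cite{GGG18}, of constructing small integer PTE solutions efficiently, and does not answer it. Our argument also needs a field of exponential size, and it needs $N/d$ to be at least the number of sets in the Exact Cover instance. It therefore says nothing about fields of size $\poly(N)$, or about $d=N^{1-o(1)}$.

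\begin{thebibliography}{BCPZZ26}

\bibitem[AKS04]{AKS04}
M.~Agrawal, N.~Kayal, and N.~Saxena.
PRIMES is in P.
{\em Annals of Mathematics}, 160(2), 2004.

\bibitem[BCPZZ26]{BCPZZ26}
J.~Brakensiek, Y.~Chen, A.~Putterman, Z.~Zhang, and K.~Z.~Zheng.
Algorithmic list decoding of Reed-Solomon codes up to capacity in the low-rate regime.
ECCC TR26-164, 2026.

\bibitem[Ber67]{Ber67}
E.~R.~Berlekamp.
Factoring polynomials over finite fields.
{\em Bell System Technical Journal}, 46(8), 1967.

\bibitem[BKR10]{BKR10}
E.~Ben-Sasson, S.~Kopparty, and J.~Radhakrishnan.
Subspace polynomials and limits to list decoding of Reed-Solomon codes.
{\em IEEE Trans.\ Inf.\ Theory}, 56(1), 2010.

\bibitem[CM07]{CM07}
Q.~Cheng and E.~Murray.
On deciding deep holes of Reed-Solomon codes.
In {\em TAMC}, LNCS 4484, 2007.

\bibitem[CW07]{CW07}
Q.~Cheng and D.~Wan.
On the list and bounded distance decodability of Reed-Solomon codes.
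{\em SIAM J.\ Comput.}, 37(1), 2007.

\bibitem[Dav00]{Dav00}
H.~Davenport.
{\em Multiplicative Number Theory}. Third edition, Springer, 2000.

\bibitem[GGG15]{GGG15}
V.~Gandikota, B.~Ghazi, and E.~Grigorescu.
On the NP-hardness of bounded distance decoding of Reed-Solomon codes.
In {\em ISIT}, 2015.

\bibitem[GGG18]{GGG18}
V.~Gandikota, B.~Ghazi, and E.~Grigorescu.
NP-hardness of Reed-Solomon decoding, and the Prouhet-Tarry-Escott problem.
{\em SIAM J.\ Comput.}, 47(4), 2018. arXiv:1611.03069.

\bibitem[GJ79]{GJ79}
M.~R.~Garey and D.~S.~Johnson.
{\em Computers and Intractability: A Guide to the Theory of NP-Completeness}. Freeman, 1979.

\bibitem[GS99]{GS99}
V.~Guruswami and M.~Sudan.
Improved decoding of Reed-Solomon and algebraic-geometry codes.
{\em IEEE Trans.\ Inf.\ Theory}, 45(6), 1999.

\bibitem[GV05]{GV05}
V.~Guruswami and A.~Vardy.
Maximum-likelihood decoding of Reed-Solomon codes is NP-hard.
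{\em IEEE Trans.\ Inf.\ Theory}, 51(7), 2005.

\bibitem[HKS26]{HKS26}
P.~Harsha, M.~Kumar, and R.~Saptharishi.
Reed-Solomon codes at capacity: algorithmic list-decoding and proximity gaps.
arXiv:2610.08610, 2026.

\bibitem[Jer26]{Jer26}
F.~G.~Jeronimo.
Algorithmic list decoding at capacity and optimal proximity gaps for Reed-Solomon codes.
arXiv:2609.05870, 2026.

\bibitem[KKH26]{KKH26}
D.~Krachun, S.~Kazanin, and U.~Hab\"ock.
Failure of proximity gaps close to capacity.
Cryptology ePrint Archive, Paper 2026/782.

\bibitem[LN97]{LN97}
R.~Lidl and H.~Niederreiter.
{\em Finite Fields}. Second edition, Cambridge University Press, 1997.

\bibitem[LW08]{LW08}
J.~Li and D.~Wan.
On the subset sum problem over finite fields.
{\em Finite Fields Appl.}, 14, 2008.

\bibitem[RS60]{RS60}
I.~S.~Reed and G.~Solomon.
Polynomial codes over certain finite fields.
{\em J.\ Soc.\ Indust.\ Appl.\ Math.}, 8(2), 1960.

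\bibitem[Sud97]{Sud97}
M.~Sudan.
Decoding of Reed Solomon codes beyond the error-correction bound.
{\em J.\ Complexity}, 13(1), 1997.

\bibitem[WZ26]{WZ26}
D.~Wan and J.~Zhang.
NP-hardness of bounded distance decoding for Reed-Solomon codes.
arXiv:2609.29120, 2026.

\end{thebibliography}

\end{document}
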